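# Lower Bounds for the PAIRING Heuristic on Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAIRING heuristic of Mao and Nicol partitions a computation graph by repeatedly merging nodes along heavy edges, using node labels to break ties. It is optimal for the $k$-dimensional hypercube with the standard labeling. In this paper, we show that this guarantee fails as the labeling varies. For some labelings, the communication cost is asymptotically at least that of a random equi-partition, for every power-of-two number of processors. For almost all labelings, the communication cost of the bisection is $\Omega(k^{1/3}/\log k)$ times the optimum, and with new random labels in each round the factor is $\Omega(k^{1/2}/\log k)$. The last two bounds assume that nodes left without a free neighbor are paired by a symmetric greedy rule, such as closest first with random ties. All bounds concern merging without later refinement.

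**Keywords:** graph partitioning, heavy-edge matching, hypercubes, lower bounds.

## 1 Introduction

A common way to divide a computation among processors is to merge tasks that communicate heavily, and then to repeat this on the smaller graph. The method is fast and widely used, but little has been proved about what the merging loses.

Mao and Nicol [11] studied one such heuristic, PAIRING, under the bottleneck cost, and their first optimality theorem for it concerns hypercubes. The proof uses the fact that the merged graph is again a hypercube, which is true for the standard binary labeling. It is natural to hope that some approximate form of the theorem holds for other labelings. The hypercube is completely symmetric, and heavy edges reward the merging of parallel subcubes.

The same merging rule, with a random visiting order, is the heavy-edge matching of multilevel partitioners [9]. Random matchings were used earlier in [7]. Karypis and Kumar [8] analyzed such coarsening on meshes under simplifying assumptions, and Loukas and Vandergheynst [10] gave conditions under which a round of random contraction preserves low eigenvalues. On the negative side, Safro, Sanders and Schulz [12] studied difficult instances experimentally, and Simon and Teng [13] constructed bad graphs for the top-down method of recursive bisection. We know of no earlier proof that heavy-edge matching loses an unbounded factor on hypercubes, with either adversarial or random labels.

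We prove two theorems for the $k$-dimensional hypercube. The first gives a labeling under which $O(\log^4 k)$ rounds leave no cut noticeably better than a random one, although each of these rounds selects a maximum-weight perfect matching. The second shows that randomization does not restore a constant ratio for the communication cost. When leftover nodes are paired as specified in Section 3, the bisection loses, with high probability, a factor of

- $\Omega(k^{1/3}/\log k)$ with one random labeling;
- $\Omega(k^{1/2}/\log k)$ with new random labels in each round;
- $\Omega(k/(\log k\log\log k))$ for a class of rules that includes random greedy matching.

No bisection loses more than a factor of $k$.

Section 2 fixes the cost model, and Section 3 describes the heuristic and its random variations. Section 4 constructs the bad labeling, Section 5 treats random labels, and Section 6 lists what remains open.

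## 2 Problem formulation

Let $Q_k$ be the hypercube on $V=\mathbb F_2^k$, and let $n=2^k$. Logarithms are to base 2. We write $E(U)$ for the set of edges with exactly one end in $U$, and $e(U,U')$ for the number of edges between disjoint sets $U$ and $U'$.

As in [11], nodes have a common weight $w$, edges have weight 1, and there are $p=2^l$ processors, where $1\le l\le k$. An *equi-partition* has $p$ parts $V_1,\dots,V_p$ of size $s=n/p$. Its bottleneck cost is $sw+comm$, where

$$comm=\max_a |E(V_a)|$$

is the *communication cost*. The isoperimetric inequality [6], [11, Lemma 1] gives $|E(V_a)|\ge ls$, with equality for subcubes. So every equi-partition satisfies

$$ls=comm(OPT)\le comm\le ks .$$

We state our bounds for $comm$, the only term in which equi-partitions differ. Under the assumption $w\ge|E|$ of [11], the term $sw$ dominates, and our results bound the additive error in the bottleneck cost. For $w=1$, subcubes have bottleneck cost at most $2ls$, so our ratios also hold for the whole bottleneck cost, up to a factor of 2.

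For functions on a cube, let $\langle f,g\rangle=\mathbb E_x f(x)g(x)$. The characters $\chi_S(x)=(-1)^{\sum_{a\in S}x_a}$ form an orthonormal basis, and $\hat f(S)=\langle f,\chi_S\rangle$. Let $Af(x)$ be the average of $f$ over the neighbors of $x$. For $U\subseteq V$ and $f=1_U-|U|/n$, we have $n\|f\|^2=|U|(1-|U|/n)$ and

$$|E(U)|=nk\big(\|f\|^2-\langle f,Af\rangle\big)=2n\sum_S|S|\,\hat f(S)^2. \tag{1}$$

We use the inequalities of Hoeffding, Azuma and Efron–Stein in their standard forms [2].

## 3 The Heuristic and Its Variations

After $j$ rounds, PAIRING holds a partition $\mathcal P_j$ of $V$ into labeled *clusters* of $2^j$ nodes. These are the nodes of the *coarse graph*, in which $C$ and $C'$ are joined by an edge of weight $e(C,C')$ if that number is positive. One round is as follows.

```
for each cluster C, in increasing order of label, do
   if C is unpaired and has an unpaired neighbor then
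      pair C with its heaviest unpaired neighbor,
      preferring the lowest label in a tie;
merge each pair, keeping the smaller of its two labels.
```

Keeping the smaller label orders the new clusters by their time of creation, as in [11]. The output is $\mathcal P_{k-l}$.

A cluster is *stranded* if it is still unpaired when the loop ends. The description in [11] does not cover this case. The result of Section 4 holds however it is handled. For Section 5 we need a rule.

A *ranking* assigns an integer in $\{1,\dots,k^3\}$ to each unordered pair of disjoint node sets of equal size, and is invariant under the automorphisms of $Q_k$. The Hamming distance between the sets is an example. To pair a collection of clusters *by rank*, we scan its pairs in increasing order of rank, with ties in uniformly random order, and accept each pair whose two clusters are still unpaired. Fix any ranking, and consider three variations.

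**ONCE.** The nodes receive a uniformly random labeling, and PAIRING is run. In each round, the stranded clusters are paired by rank just before the merging step.

**FRESH.** This is the same as ONCE, except that the clusters receive a new uniformly random labeling before each round.

**RANKED.** In each round, all clusters are paired by rank.

FRESH is heavy-edge matching with a random visiting order, completed to a perfect pairing. RANKED with the Hamming distance is random greedy matching, completed in the same way. RANKED also covers the rule that takes the heaviest edges first, with random ties, after rounding weights to powers of $1+1/k$.

## 4 How Bad Can a Labeling Be?

In this section, we make PAIRING build long paths that wander through almost all coordinates. The remaining coordinates are used to thicken each path, in such a way that its own edges are always the heaviest. We need three lemmas.

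**Lemma 1.** *Let $\mathcal P_0,\dots,\mathcal P_i$ be partitions of $V$, where $\mathcal P_0$ consists of singletons and each cluster of $\mathcal P_{j+1}$ is the union of two sibling clusters of $\mathcal P_j$. Suppose that for $j<i$, the sibling of each cluster in $\mathcal P_j$ is one of its heaviest neighbors. Then for some labeling, the first $i$ rounds of PAIRING produce these partitions and strand no cluster.*

**Proof** Order the nodes so that every cluster is an interval. In each round, by induction, the first unpaired cluster is immediately followed by its sibling. The sibling is a heaviest neighbor and wins any tie. □

The next lemma uses a subcube partition in which no two parts form a larger subcube. Partitions of this kind are well known; see [3] and the work of Perezhogin described there.

**Lemma 2.** *The cube $Q_{4h}$ can be partitioned into subcubes of dimension $h$, called tiles, any two of which are joined by at most one edge.*

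**Proof** The following eight patterns partition $Q_4$:

```
*000   *111   0*01   1*10   01*0   10*1   001*   110*
```

Divide the $4h$ coordinates into four groups of $h$. The four group parities of a node match exactly one pattern. The tile of the node is obtained by freeing the group marked with a star.

Two tiles with different free groups have no free coordinate in common, so at most one edge joins them. For two tiles with the same free group, the three fixed parities are either all equal or all different. In both cases the tiles differ in at least two fixed coordinates, so no edge joins them. □

**Lemma 3.** *Fix $\varepsilon>0$. For sufficiently large $d$, let $r=\lceil\log^2 d\rceil$ and $m=2^r$. There are an induced path $T$ with $m$ nodes in $Q_d$ and a subspace $\Lambda$ such that the paths $T+\lambda$, $\lambda\in\Lambda$, partition $Q_d$, and*

$$\langle f,Af\rangle\le\varepsilon\|f\|^2$$

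*for every function $f$ of mean zero that is constant on each of these paths.*

**Proof** Goddyn and Gvozdjak [5] proved that $\mathbb F_2^r$ has an ordering $y_0=0,y_1,\dots,y_{m-1}$ in which consecutive words differ in one bit, and no bit changes twice within $r-3\log r$ consecutive words. Let $b_t$ be the bit changed from $y_{t-1}$ to $y_t$, and let $W=\lfloor r-4\log r\rfloor$. Any $W$ consecutive values of $b_t$ are distinct.

Call a time $t$ *stale* for bit $b$ unless $t\ge W$ and $b\in\{b_{t-W+1},\dots,b_t\}$. There are at most $m(r-W)+Wr\le 5m\log r$ stale pairs $(t,b)$. So at least $r/2$ bits have at most $\theta m$ stale times, where $\theta=10(\log r)/r$. Call these bits *good*.

Divide the $d$ coordinates into blocks $B_1,\dots,B_r$. A bit that is not good receives one coordinate, and the good bits share the rest as evenly as possible. Good blocks have sizes between $d/(2r)$ and $3d/r$. Let $\phi:\mathbb F_2^d\to\mathbb F_2^r$ give the block parities, and let $\Lambda=\ker\phi$.

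Starting from $x_0=0$, obtain $x_t$ from $x_{t-1}$ by flipping an independent, uniformly random coordinate in $B_{b_t}$. Let $T$ be the path $x_0,\dots,x_{m-1}$. Since $\phi(x_t)=y_t$, its translates by $\Lambda$ partition the cube. We show that the other two properties hold with probability tending to 1.

If $2\le t-t'\le W$, then $x_t$ and $x_{t'}$ are at distance $t-t'$. If $t-t'>W$, then at least $W-r/2\ge r/3$ of the steps between them use distinct good blocks. Conditioned on all other steps, $x_t+x_{t'}$ is uniform on at least $(d/2r)^{r/3}$ values. Hence $T$ fails to be induced with probability at most $m^2d\,(2r/d)^{r/3}=o(1)$.

Next, define $F_S(x_t+\lambda)=\chi_S(\lambda)$. Taking one $S$ for each character of $\Lambda$ gives an orthonormal basis of the functions that are constant on the paths. Since $A$ commutes with translations, $\langle F_S,AF_{S'}\rangle=0$ for distinct members of this basis. Also, $F_S$ is constant when $S$ is a union of blocks. It therefore suffices to prove $\langle F_S,AF_S\rangle\le\varepsilon$ when $S$ splits some block $B_c$. Such a block is good.

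Let $\beta_b=1-2|S\cap B_b|/|B_b|$, so that $|\beta_c|\le1-2/d$. Define $u$ on $\mathbb F_2^r$ by $u(y_t)=\chi_S(x_t)$. Then $F_S(x)=\chi_S(x)u(\phi(x))$, which gives

$$\langle F_S,AF_S\rangle=\sum_{R\subseteq\{1,\dots,r\}}\alpha_R\,\hat u(R)^2,\qquad \alpha_R=\sum_b\frac{|B_b|\beta_b}{d}(-1)^{[b\in R]}. \tag{2}$$

We have $|\alpha_R|\le1$ and $\sum_b(|B_b|/d)^2\le3/r$. By Hoeffding's inequality, at most $m\exp(-\varepsilon^2r/24)$ sets $R$ have $\alpha_R>\varepsilon/2$.

Write $u=u_1+u_2$, where $u_2$ is the restriction of $u$ to the times that are stale for $c$. Then $\|u_2\|^2\le\theta$. The quantity $Y=m\,\hat u_1(R)$ is a sum of terms $\pm\chi_S(x_t)$, with fixed signs, over the times that are not stale for $c$.

Given steps $1,\dots,j$, the mean of $\chi_S(x_t)$ for $t\ge j$ is $\chi_S(x_j)\prod_{j<t'\le t}\beta_{b_{t'}}$. For each $\nu\ge0$, at most $W$ non-stale times $t\ge j$ have exactly $\nu$ changes of bit $c$ in $(j,t]$, because all such times share their most recent change of $c$. So the terms with $t\ge j$ have total conditional mean at most

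$$W\sum_{\nu\ge0}(1-2/d)^\nu\le rd/2$$

in absolute value. Thus $|\mathbb EY|\le rd/2$, and revealing one step changes the conditional mean of $Y$ by at most $rd$. By Azuma's inequality, $|Y|>3rd\sqrt{md}$ with probability at most $2\exp(-2d)$.

There are at most $2^{d+r}$ pairs $(S,R)$. So with probability tending to 1, all of them satisfy $\hat u_1(R)^2\le9r^2d^3/m$. Using $\hat u^2\le2\hat u_1^2+2\hat u_2^2$ for the terms of (2) with $\alpha_R>\varepsilon/2$, we obtain

$$\langle F_S,AF_S\rangle\le\varepsilon/2+18r^2d^3\exp(-\varepsilon^2r/24)+2\theta .$$

This is at most $\varepsilon$ for large $d$. □

**Theorem 1.** *Fix $0<\varepsilon<1$. For sufficiently large $k$, there are a labeling of $Q_k$ and an integer $i=O(\varepsilon^{-1}\log^4k)$ such that the first $i$ rounds of PAIRING strand no cluster and select maximum-weight perfect matchings, and every union $U$ of clusters of $\mathcal P_i$ satisfies*

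$$|E(U)|\ge(1-\varepsilon)\,k\,|U|\,(1-|U|/n).$$

*Consequently, however clusters are paired in later rounds, for every $p=2^l$ with $1\le l\le k$,*

$$\frac{comm(PAIRING)}{comm(OPT)}\ge(1-\varepsilon)\Big(1-\frac1p\Big)\frac kl .$$

**Proof** Let $q$ be the least power of two with $q\ge4/\varepsilon$. Let $h=\lceil\log^2k\rceil+\lceil\log k\rceil+1$ and $d=k-4qh^2$. Apply Lemma 3 to $Q_d$ with $\varepsilon/4$, and note that $2^h>km$. Write a node of $Q_k$ as $(x,z)$, where $x\in Q_d$ and $z$ lies in a product of $qh$ copies of $Q_{4h}$. Index these factors by $\{1,\dots,h\}\times\mathbb F_2^{\log q}$.

We first assign a set of factors to each path. At most $dm$ nonzero vectors $\lambda$ have $T+\lambda$ adjacent to $T$. A uniformly random surjective linear map $\Lambda\to\mathbb F_2^{\log q}$ vanishes on a given nonzero vector with probability at most $1/2$. Since $dm2^{-h}<1$, there are surjective linear maps $\psi_1,\dots,\psi_h$ that do not all vanish on any one of these vectors. Let

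$$\Gamma(\lambda)=\{(a,\psi_a(\lambda)):1\le a\le h\}.$$

These sets all have size $h$, and adjacent paths receive different sets. Each factor belongs to $\Gamma(\lambda)$ for exactly a $1/q$ fraction of the paths.

A *$\lambda$-box* is a product $Z$ that takes one tile of Lemma 2 from each factor in $\Gamma(\lambda)$, and the whole of every other factor. It is a subcube of dimension $g=(4q-3)h^2$. For $0\le j\le r$, cut each path into consecutive intervals of $2^j$ nodes. Let $\mathcal P_{g+j}$ consist of the sets $I\times Z$, where $I$ is such an interval of $T+\lambda$ and $Z$ is a $\lambda$-box. The clusters of $\mathcal P_g$ are subcubes, and we obtain $\mathcal P_{g-1},\dots,\mathcal P_0$ by repeatedly halving them into subcubes. Let $i=g+r$.

We now check the condition of Lemma 1. A node outside a subcube has at most one neighbor in it, so siblings are heaviest neighbors below level $g$. From level $g$ on, siblings are joined by $2^g$ edges. For any two clusters $I\times Z$ and $I'\times Z'$ of the same level, there are three cases.

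- If $I=I'$, the clusters are adjacent only when $Z$ and $Z'$ differ in exactly one factor. By Lemma 2, at most $m2^{g-h}<2^g$ edges join them.
- If $I$ and $I'$ are different intervals of one path, then $e(I,I')\,|Z\cap Z'|\le2^g$ edges join them, because the path is induced.
- If $I$ and $I'$ lie on different paths and $e(I,I')>0$, then some factor is whole in $Z$ and is a tile in $Z'$. So $e(I,I')\,|Z\cap Z'|\le dm2^{g-3h}<2^g$ edges join them.

Lemma 1 gives the labeling. Each cluster is matched along one of its heaviest edges, so each matching has maximum weight.

Finally, let $U$ be a union of clusters of $\mathcal P_i$, and expand $f=1_U-|U|/n$ as

$$f(x,z)=\sum_Sf_S(x)\chi_S(z).$$

Each $f_S$ is constant on the paths, and $f_\emptyset$ has mean zero. If $S$ contains a coordinate of the factor $\gamma$, then $f_S$ vanishes on every path with $\gamma\notin\Gamma(\lambda)$, since there $f$ does not depend on that factor. By the Cauchy–Schwarz inequality, $(\mathbb Ef_S)^2\le\|f_S\|^2/q$. So for every $S$, Lemma 3 gives

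$$\langle f_S,Af_S\rangle\le(\mathbb Ef_S)^2+\frac\varepsilon4\|f_S\|^2\le\frac\varepsilon2\|f_S\|^2,$$

where $A$ acts on $Q_d$. Counting as in (1), but only along the first $d$ coordinates,

$$|E(U)|\ge nd\sum_S\big(\|f_S\|^2-\langle f_S,Af_S\rangle\big)\ge(1-\varepsilon/2)\,nd\,\|f\|^2 .$$

Since $d\ge(1-\varepsilon/2)k$ for large $k$, the first inequality holds.

If $l\le k-i$, each final part is a union of clusters of $\mathcal P_i$, and the second inequality follows. If $l>k-i$, its right side is less than 1 for large $k$. □

A part of a uniformly random equi-partition has $ks(n-s)/(n-1)$ external edges on average, which is asymptotically $(1-1/p)ks$. Theorem 1 matches this value. As $p$ grows, it also matches the upper bound $k/l$ on the ratio, which holds for every equi-partition.

## 5 Do Random Labels Help?

A near-optimal bisection of the hypercube must favor a few of its $k$ equivalent directions. We show that the early rounds are too insensitive to their random choices to agree on which ones. Sensitivity of graph algorithms is studied in [14], and stability is a familiar source of lower bounds for random optimization problems [4]. Here the graph is fixed, and we combine stability with its symmetry.

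Throughout this section $k$ is sufficiently large, and we examine the first $i$ rounds, where

$$i=\begin{cases}\lfloor k^{1/3}/3\rfloor&\text{for ONCE},\\ \lfloor k^{1/2}/3\rfloor&\text{for FRESH},\\ \lfloor k/(30\log k)\rfloor&\text{for RANKED}.\end{cases}\tag{3}$$

We represent the random choices by independent variables. Each pair of disjoint sets of size $2^j$, $j<i$, has an exponential *clock* of mean 1, which breaks ties in rank. In ONCE, each node has a uniform label in $[0,1]$, and a cluster carries the least label of its nodes. In FRESH, each set of size $2^j$ has its own uniform label.

Every round can then be viewed as one greedy scan of all pairs of clusters. In RANKED, the pairs are sorted by (rank, clock). In ONCE and FRESH, the adjacent pairs come first, sorted lexicographically by

$$(\text{smaller label},\ -\text{weight},\ \text{larger label}),$$

and the other pairs follow, sorted by (rank, clock). This agrees with the loop of Section 3: when the turn of an unpaired cluster comes, all its unpaired neighbors have larger labels.

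A *chain* is a sequence of pairs in one round that forms a path on the clusters, increases in the scan order, and alternates between accepted and rejected pairs.

**Lemma 4.** *For each variation there is an integer $L\ge1$ with $2(8L)^i\le n^{1/4}$ such that, with probability at least $1-n^{-3}$, no chain in the first $i$ rounds has more than $L$ pairs.*

**Proof** We bound separately the part of a chain sorted by rank and the part sorted by label. Each bound will fail with probability $o(n^{-3})$.

*Pairs sorted by rank.* We use the degree-reduction argument of Blelloch, Fineman and Shun [1]. Fix a round and a rank, and condition on the scan before this rank. The *residual graph* at time $\tau$ consists of the pairs of this rank whose clusters are both unpaired once the clocks up to $\tau$ have been scanned. Given the past, the remaining times on its clocks are independent exponentials.

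Residual degrees only decrease, and a cluster of residual degree at least $D$ is paired at rate at least $D$. So a given cluster has residual degree at least $10k/\tau$ at time $\tau$ with probability at most $\exp(-10k)$.

Cut time into windows at the points $2^a/n$, $0\le a\le2k$. Outside the events just bounded, the residual graph is empty at time $n$, and the length of each window times the largest residual degree at its start is at most $10k$. Given such a start, the expected number of residual paths of $t=60k$ pairs whose clocks increase within the window is at most $n(10k)^t/t!\le n2^{-t}$. A union bound over clusters, windows, ranks and rounds excludes all these events.

Consider the pairs of a chain that fall in one window. Each accepted pair is residual at the start of the window, and so is each rejected pair lying between two of them. The window therefore contains at most $60k+2$ pairs of the chain. Summing over windows and ranks gives $O(k^5)$ pairs. For RANKED we take $L=O(k^5)$, and $i\log(8L)\le k/6+o(k)$.

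*Labels in FRESH.* The coarse graph has degree at most $\Delta=k2^i$ and is independent of its labels. It has at most $n\Delta^{2t}$ paths of $2t$ pairs. Such a path contains $t$ disjoint pairs, whose smaller labels increase with probability $1/t!$. For $t=6\Delta^2$, we have $n\Delta^{2t}/t!\le n2^{-t}$. So we may take $L=O(k^54^i)$, and $i\log(8L)\le2k/9+o(k)$.

*Labels in ONCE.* Here the coarse graph depends on the labels, so we reveal them gradually. Condition on all clocks. For $j<i$, let $H_j$ be the graph on $V$ that joins two nodes if their clusters in $\mathcal P_j$ are at distance at most 2 in the coarse graph. Then $H_0\subseteq H_1\subseteq\cdots$, and all degrees are at most $\Delta'=3k^28^i$. The outcome of a greedy scan depends only on the relative order of intersecting pairs. Hence $\mathcal P_j$ and the label comparisons along the edges of $H_j$ determine $\mathcal P_{j+1}$.

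Let $t=5k$ and $N=24t\Delta'$, so that $N\le n$. Divide $[0,1]$ into $N^{j+1}$ equal *$j$-cells*. Keep the edges of $H_j$ whose ends have labels in the same $j$-cell, and call the resulting components *$j$-groups*. The *$j$-record* lists the $j$-cell of each label, the $j$-groups, and the order of the labels within each group. For $j=-1$, there is one cell and the groups are singletons.

Suppose that a second labeling has the cells of a given $j$-record and respects the order in each listed group. It then gives the same comparisons along $H_j$. By induction on the rounds, it gives the same $\mathcal P_0,\dots,\mathcal P_{j+1}$, and hence the same record. It follows that conditioning on the record fixes $H_{j+1}$ and leaves the groups independent. The labels in each group are distributed as independent uniform points of its cell, sorted into the recorded order.

Condition on a $(j-1)$-record in which all groups have fewer than $t$ nodes. A $j$-group of at least $t$ nodes contains a connected set of exactly $t$ nodes of $H_j$, with all labels in one $j$-cell. The graph $H_j$ has at most $n(3\Delta')^t$ connected sets of that size. For each of them, at most $N$ choices of the $j$-cell are possible.

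Any $a$ specified members of one old group fall in a specified $j$-cell with probability at most $\binom taN^{-a}\le(t/N)^a$. Multiplying over the old groups, we see that some $j$-group has at least $t$ nodes with probability at most

$$nN(3\Delta't/N)^t=nN8^{-t}\le n^{-13}.$$

We may therefore assume that all $j$-groups, for all $j<i$, have fewer than $t$ nodes.

Now take a chain of adjacent pairs in $\mathcal P_j$, and choose the node of least label in each pair. The labels of these nodes are nondecreasing. Consecutive nodes are equal or adjacent in $H_j$, and no node is chosen more than twice. The chosen nodes in one $j$-cell thus lie in one group, so the chain has at most $2tN^i$ pairs. We may take $L=2tN^i+O(k^5)$, and

$$i\log(8L)=3i^3+O(i^2\log k)\le k/9+o(k).$$

In all three cases, $2(8L)^i\le n^{1/4}$ for large $k$. □

**Lemma 5.** *Suppose that two runs differ in one random variable, and neither has a chain of more than $L$ pairs in the first $i$ rounds. Then at most $2(8L)^i$ nodes have different clusters in the two runs after $i$ rounds.*

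**Proof** Let $\mathcal P_j$ and $\mathcal P'_j$ be the two partitions, and let $a_j=|\mathcal P_j\setminus\mathcal P'_j|$. In any round, the changed variable directly affects at most two clusters of each run, through a label or a clock. Call a cluster *ordinary* if it belongs to both partitions and is not so affected. Each run has at most $a_j+2$ other clusters. Call a pair ordinary if both its clusters are. The two scans put the ordinary pairs in the same order.

Let $M$ and $M'$ be the sets of accepted pairs. Their symmetric difference $M\triangle M'$ has maximum degree at most 2. If an ordinary pair belongs to it, then the run that rejected this pair had already accepted an intersecting pair, which also belongs to $M\triangle M'$. Move to that pair, and repeat until a pair that is not ordinary is reached. The ordinary pairs visited form a chain in reverse order, so there are at most $L$ of them.

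At most $2(a_j+2)$ pairs of $M\cup M'$ are not ordinary. Therefore

$$a_{j+1}\le\tfrac12|M\triangle M'|\le(2L+1)(a_j+2),$$

and so $a_{j+1}+2\le4L(a_j+2)$. Since $a_0=0$, we have $a_i\le2(4L)^i$. Each of these clusters has $2^i$ nodes. □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Run ONCE, FRESH or RANKED on $Q_k$ with any ranking, where $k$ is sufficiently large, and let $i$ be given by (3). With probability at least $1-9n^{-1/14}$, every union $U$ of clusters of $\mathcal P_i$ satisfies*

$$|E(U)|\ge c\,\frac{i}{\log(k/i)}\,|U|\,(1-|U|/n).$$

*On this event, for every $p=2^l$ with $1\le l\le k$, the ratio of the communication cost to $comm(OPT)$ is, respectively,*

$$\Omega\Big(\frac{k^{1/3}}{l\log k}\Big),\qquad\Omega\Big(\frac{k^{1/2}}{l\log k}\Big),\qquad\Omega\Big(\frac{k}{l\log k\log\log k}\Big).$$

**Proof** Let $\Pi$ be the orthogonal projection that averages a function over each cluster of $\mathcal P_i$. Let $\mathcal S$ be the family of coordinate sets $S$ with $1\le|S|\le k/50$. With $\eta$ denoting binary entropy, $|\mathcal S|\le2^{\eta(1/50)k}\le n^{1/7}$. Consider the random matrix

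$$X_{S,S'}=\langle\chi_S,\Pi\chi_{S'}\rangle,\qquad S,S'\in\mathcal S .$$

We first bound its mean. The distribution of $\mathcal P_i$ is invariant under the automorphisms of $Q_k$. Translation by $z$ multiplies $X_{S,S'}$ by $\chi_S(z)\chi_{S'}(z)$, so $\mathbb EX$ is diagonal.

For a cluster $C$, let $\pi_S(C)\le1/2$ be the fraction of its nodes on which $\chi_S$ takes its less frequent value. Let $\bar\pi_S$ be the mean of $\pi_S(C)$ over the run and a uniformly chosen cluster. Then

$$\mathbb EX_{S,S}=\mathbb E(1-2\pi_S(C))^2\le1-2\bar\pi_S .$$

The vectors of weight $|S|$ span a space containing all vectors of even weight. So there are $k-1$ linearly independent sets $S_1,\dots,S_{k-1}$ of size $|S|$, and their characters determine a node up to two possibilities. A uniform node of $C$ has entropy $i$, whence

$$i\le1+\sum_a\eta(\pi_{S_a}(C)).$$

Taking expectations, and using symmetry and the concavity of $\eta$, we get $\eta(\bar\pi_S)\ge(i-1)/k$. Define $\delta\in(0,1/2]$ by $\eta(\delta)=(i-1)/k$. Then the operator norm of $\mathbb EX$ is at most $1-2\delta$, and

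$$\delta k=\Theta\big(i/\log(k/i)\big).$$

We next show that $X$ is close to its mean. By the Efron–Stein inequality, the variance of an entry is at most half the sum, over all variables, of its expected squared change when that variable alone is resampled.

Call a variable *live* if it is a node label in ONCE, or if the sets indexing it occur as clusters. Resampling a variable does not change whether it is live, and has no effect if it is not. A run has at most $n^2$ live variables, of which at most $2n$ are labels. Resampling a clock has no effect unless its pair is accepted in one of the two runs, and each run accepts fewer than $n$ pairs. So the expected number of variables whose resampling changes $\mathcal P_i$ is at most $4n$.

If both runs satisfy the bound of Lemma 4, then Lemma 5 shows that the entry changes by at most $2n^{-3/4}$. Otherwise it changes by at most 2, and the expected number of live variables for which this case occurs is at most $2n^2n^{-3}$. Thus

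$$\operatorname{Var}X_{S,S'}\le\tfrac12\big(4n\cdot4n^{-3/2}+8n^{-1}\big)\le9n^{-1/2}.$$

The expected squared Frobenius norm of $X-\mathbb EX$ is therefore at most $9n^{2/7-1/2}=9n^{-3/14}$. By Markov's inequality, with probability at least $1-9n^{-1/14}$,

$$\|X\|\le1-2\delta+n^{-1/14}\le1-\delta .$$

Assume this event. Let $U$ be a union of clusters, let $f=1_U-|U|/n$, and let $f_0=\sum_{S\in\mathcal S}\hat f(S)\chi_S$. Since $\Pi f=f$,

$$\|f_0\|^2=\langle f,\Pi f_0\rangle\le\|f\|\,\|\Pi f_0\|\le\sqrt{1-\delta}\,\|f\|\,\|f_0\| .$$

So the sets $S$ with $|S|>k/50$ carry Fourier weight at least $\delta\|f\|^2$. By (1),

$$|E(U)|\ge\frac{\delta k}{25}\,|U|\,(1-|U|/n),$$

which is the first assertion. For $l\le k-i$, the ratios follow by taking $U$ to be a final part. For $l>k-i$, they follow because the ratio is at least 1. □

## 6 Conclusion

We have shown that the optimality of PAIRING on hypercubes depends on the labeling. The worst labeling gives a communication ratio of $\Theta(k/\log p)$, which is the order of the worst equi-partition. For fixed $p$, and with stranded clusters paired by rank, almost every labeling gives a ratio that tends to infinity. Both theorems bound all unions of early clusters, so even an exact partitioner applied to the coarse graph cannot recover the loss.

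Two questions remain open. We do not know whether ONCE and FRESH lose a factor of $\Omega(k)$ on bisections; our bounds for them are limited by the chain lengths in Lemma 4. We also do not know how much of the loss can be repaired by the refinement phase of a multilevel partitioner, which is allowed to split clusters.
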